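\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stab}{\operatorname{stab}}

\title{Optimal sketch sizes for $k$-means clustering\\by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clum, Mixon, Villar and Xie showed that the optimal $k$-means clustering can be recovered by solving the Peng--Wei relaxation on a random subset of the data, provided the clusters satisfy a proximity condition and lie in disjoint balls. We determine, up to an absolute constant, how large this subset must be. For $k$ balanced clusters in $\R^d$ with radius $r$ and proximity margin $\gamma\leq r$, we reduce their sketch size from at least $k^3(r/\gamma)^4\log(kd/\epsilon)$ to $k(r/\gamma)^2\log(k/\epsilon)$, where $\epsilon$ is the failure probability. No method that learns only from the sketch does better. We also remove the disjoint-ball hypothesis. Finally, with a larger sketch that is still independent of the size and dimension of the data, we replace the proximity condition by a condition that is necessary except in a boundary case.
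\end{abstract}

\section{Introduction}

The $k$-means problem asks for a partition of $n$ points into $k$ clusters that minimizes the total squared distance to the cluster centroids. The problem is NP-hard, yet the semidefinite program (SDP) of Peng and Wei~\cite{PW} solves it exactly when the clusters are sufficiently separated~\cite{ABCKVW,IMPV,LLLSW}. Since this program has about $n^2$ variables and constraints, it is out of reach for large datasets.

A natural remedy is to solve the SDP on a random subset of the data, called a \textit{sketch}, and then send every point to the nearest of the resulting centroids. The main recovery theorem of Clum, Mixon, Villar and Xie~\cite{CMVX} justifies this approach without a random model for the data. They show that the proximity condition of~\cite{LLLSW} passes from the data to the sketch, once the sketch size exceeds a threshold that depends on the shape of the clusters but not on $n$.

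This leaves two questions. How small can the sketch be? For which datasets does the approach work at all? In this paper, we address both by passing a dual certificate to the sketch, instead of the proximity condition.

\subsection{Summary of contributions}

Our guarantees concern the algorithm of~\cite{CMVX}, without modification.

\begin{itemize}
\item We prove exact recovery from a smaller sketch, assuming only the proximity condition. The dependence on the margin drops from quartic to quadratic, and the dependence on the ratio of cluster sizes drops from quadratic to linear. A factor of $k^2$ and all dependence on the dimension disappear. (See Theorem~\ref{thm.main}.)
\item We show that every term in the new sketch size is necessary. For nearly balanced clusters, the lower bounds hold for all methods that learn only from the sketch, whatever their runtime. (See Theorem~\ref{thm.lower}.)
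\item We show that a sketch of size independent of $n$ and $d$ suffices whenever the SDP for the full data is tight with a positive margin. Conversely, if that SDP is not tight, then large sketches of the replicated data fail. (See Theorem~\ref{thm.stable}.)
\end{itemize}

\subsection{Related work}

Dual certificates for the Peng--Wei relaxation were constructed in~\cite{ABCKVW} and refined in~\cite{IMPV,LLLSW}. The last of these papers introduced the proximity condition used here, following Kumar and Kannan~\cite{KK}. Our Lemma~\ref{lem.duality} restates the optimality conditions from these papers with a margin. The main certificate in Lemma~\ref{lem.slack} is a perturbation of the one in~\cite{LLLSW}, and the rank-one blocks in Section~\ref{sec.proof stable} come from~\cite{IMPV}.

Sketched SDPs were analyzed for stochastic block models in~\cite{MX,AB}, and for spherical Gaussian mixtures with slowly growing $k$ in~\cite{ZCY}. To our knowledge, Theorem~2 in~\cite{CMVX} is the best earlier guarantee for deterministic data. The effect of subsampling on the \textit{value} of a relaxation was studied for constraint satisfaction problems in~\cite{BHHS}. Our partition into cells in Section~\ref{sec.proof stable} is in the spirit of weak regularity~\cite{FK}.

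Our analysis needs the norm of a random principal submatrix of an indefinite matrix. The classical estimates~\cite{RV,Tropp} involve $\log n$ and lose a constant factor in the leading term, and we can afford neither. Lemma~\ref{lem.submatrix} avoids both losses by applying the decoupling technique of~\cite{BT} only to an error term.

\subsection{Roadmap}

Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.prox} states our upper and lower bounds under the proximity condition, and Section~\ref{sec.stable} goes beyond this condition. Section~\ref{sec.discussion} lists what remains open. The three theorems are proved in Sections~\ref{sec.proof main}, \ref{sec.proof lower} and~\ref{sec.proof stable}.

\section{Preliminaries and notation}
\label{sec.prelim}

Fix points $X=\{x_i\}_{i\in[n]}$ in $\R^d$ and a partition $\Gamma$ of $[n]$ into $k$ nonempty clusters, with $2\leq k<n$. Put $D_{ij}:=\|x_i-x_j\|^2$. The Peng--Wei relaxation minimizes $\langle D,Z\rangle$ over
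\[
\mathcal{Z}:=\{Z\in\R^{n\times n}:Z1=1,~\tr Z=k,~Z\geq0,~Z\succeq0\}.
\]
This set contains the orthogonal projection $Z_\Gamma:=\sum_{S\in\Gamma}\frac{1}{|S|}1_S1_S^\top$, and $\frac12\langle D,Z_\Gamma\rangle$ is the $k$-means cost of $\Gamma$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C,c$ and the symbols $O(\cdot),\lesssim$ refer to positive absolute constants. Unless stated otherwise, $S$ and $T$ are distinct clusters. Let $c_S$ be the centroid of $S$, and put $y_i:=x_i-c_S$ for $i\in S$. The matrix $Y\in\R^{d\times n}$ has columns $y_i$, and $Y_S$ is obtained from $Y$ by zeroing the columns outside $S$. We denote
\[
h_{ST}:=\|c_S-c_T\|,
\qquad
w_{ST}:=\frac{c_S-c_T}{h_{ST}},
\qquad
\omega_{ST}:=\frac1{|S|}+\frac1{|T|},
\]
\[
g_{iT}:=\|x_i-c_T\|^2-\|x_i-c_S\|^2=h_{ST}^2+2\langle y_i,c_S-c_T\rangle
\qquad(i\in S).
\]
Note that $g_{iT}$ has mean $h_{ST}^2$ over $i\in S$. With $n_{\min}$ and $n_{\max}$ the smallest and largest cluster sizes, put
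\[
\Delta:=\min_{S\neq T}h_{ST},
\qquad
r:=\max_{i\in[n]}\|y_i\|,
\qquad
\pi_{\min}:=\frac{n_{\min}}{n},
\qquad
\theta:=\frac{n_{\max}}{n_{\min}}.
\]

The sketch $W\subseteq[n]$ contains each index independently with probability $p$. We measure its size by the expected number of samples from the smallest cluster:
\[
m:=pn_{\min}=\pi_{\min}\cdot\E|W|.
\]
Write $A':=A\cap W$ for $A\subseteq[n]$, and $\Gamma':=\{S':S\in\Gamma\}$. Other primed quantities are computed from the sizes and centroids of the sets $S'$. In particular, $g'_{iT}:=\|x_i-c_{T'}\|^2-\|x_i-c_{S'}\|^2$ is defined for every $i\in S$, sampled or not.

\section{Sketch-and-solve under the proximity condition}
\label{sec.prox}

Algorithm~\ref{alg} is the method of~\cite{CMVX}. We say it \textit{succeeds} if every $S'$ is nonempty, $Z_{\Gamma'}$ is the unique minimizer of the sketched SDP, and every $g'_{iT}$ is positive. In this event, it outputs $\Gamma$.

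\begin{algorithm}[t]
\KwData{Points $X$, number of clusters $k$, sampling rate $p$}
\KwResult{A partition of $[n]$}
Sample $W$ and solve the Peng--Wei relaxation for $\{x_i\}_{i\in W}$\\
If the solution does not encode a partition of $W$, report failure\\
Otherwise, assign each point of $X$ to the nearest centroid of this partition
\caption{Sketch and solve~\cite{CMVX}\label{alg}}
\end{algorithm}

To state the proximity condition, put $\Lambda:=\sum_{S\in\Gamma}\|Y_S\|^2$ and
\[
\alpha_{ST}:=\frac{h_{ST}}2+\min_{i\in S}\langle y_i,w_{ST}\rangle,
\qquad
\beta_{ST}:=\frac12\sqrt{\omega_{ST}\Lambda},
\qquad
\gamma:=\min_{S\neq T}(\alpha_{ST}-\beta_{ST}).
\]
Thus $\alpha_{ST}\leq h_{ST}/2$ is the signed distance from $S$ to the bisector of $c_S$ and $c_T$. The margin $\gamma$ is denoted $\operatorname{prox}(X,\Gamma)$ in~\cite{CMVX}. The \textit{proximity condition} is $\gamma>0$, and it implies that $Z_\Gamma$ is the unique minimizer of the SDP~\cite{LLLSW}. The following is the result we improve, with the sketch size read off from its proof.

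\begin{proposition}[Theorem~2 in~\cite{CMVX}]
\label{prop.old}
Suppose $\gamma>0$, $r<\Delta/2$ and $\epsilon\in(0,\frac12)$. Then Algorithm~\ref{alg} succeeds with probability $\geq1-\epsilon$ provided
\[
m\geq C\bigg(\theta^2+k^2\theta^2\,\frac{r^4}{\gamma^4}+\frac{r^2}{(\Delta/2-r)^2}\bigg)\log\frac{kd}{\epsilon}.
\]
\end{proposition}

Our main result needs no relation between $r$ and $\Delta$.

\begin{theorem}
\label{thm.main}
There is an absolute constant $C_0$ with the following property. Suppose $\gamma>0$ and $\epsilon\in(0,\frac12)$. Then Algorithm~\ref{alg} succeeds with probability $\geq1-\epsilon$ provided
\begin{equation}
\label{eq.main}
m\geq C_0\bigg[\Big(1+\theta\,\frac{r^2}{\gamma^2}\Big)\log\frac k\epsilon+\frac{r^4}{\Delta^2\gamma^2}\bigg].
\end{equation}
\end{theorem}

When $r\leq\Delta/2$, the first term absorbs the second, and so it suffices to take
\[
\E|W|\geq\frac{2C_0}{\pi_{\min}}\Big(1+\theta\,\frac{r^2}{\gamma^2}\Big)\log\frac k\epsilon.
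\]

Next, we show that \eqref{eq.main} is sharp. A \textit{sketch-based method} receives $n$, $k$, $p$ and the multiset $\{x_i\}_{i\in W}$, and returns a possibly random labeling $f\colon\R^d\to[k]$. It fails unless the level sets of $i\mapsto f(x_i)$ form $\Gamma$.

\begin{theorem}
\label{thm.lower}
There is an absolute constant $c>0$ such that the following hold for all $\epsilon\in(0,c)$ and $m>0$, where each instance is sampled at rate $p=m/n_{\min}$.
\begin{itemize}
\item[(a)] Suppose $k\geq3$, $0<t\leq\frac14$ and $m\leq ct^{-2}\log(k/\epsilon)$. Every sketch-based method fails with probability $>\epsilon$ on some instance with $d=1$, $\theta\leq2$, $r=\Delta/2$ and $\gamma/r\geq t$.
\item[(b)] Suppose $k\geq2$, $0<t\leq b\leq\frac1{10}$ and $m\leq c(bt)^{-2}$. Every sketch-based method fails with probability $\geq\frac13$ on some instance with $\theta=1$, $\Delta/r\geq b$ and $\gamma/r\geq t/3$.
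\item[(c)] Suppose $k\geq3$, $\theta\in\{2,3,\ldots\}$, $t>0$ and $m\leq c(1+\theta t^{-2})\log(k/\epsilon)$. There is an instance with $d=1$, this value of $\theta$, $r<\Delta/2$ and $\gamma/r=t$ for which, with probability $>\epsilon$, $\Gamma'$ is not an optimal $k$-means partition of the sketch. In this event, Algorithm~\ref{alg} does not succeed.
\end{itemize}
\end{theorem}

By (c), under the hypotheses of Proposition~\ref{prop.old}, Theorem~\ref{thm.main} gives the worst-case sketch size of Algorithm~\ref{alg} jointly in $k$, $\theta$, $\gamma/r$ and $\epsilon$. By (a), no other method has a better worst case over nearly balanced data with $r\leq\Delta/2$ and $\gamma\leq r/4$. By (b), the last term of \eqref{eq.main} is unavoidable once $r$ is much larger than $\Delta$.

\section{Sketch-and-solve beyond the proximity condition}
\label{sec.stable}

The relaxation is often tight when the proximity condition fails, so we now measure tightness directly. Let $J_{ij}$ equal $1$ if $i$ and $j$ lie in different clusters and $0$ otherwise, and define
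\[
\stab(X,\Gamma):=\sup\big\{\delta\in\R:Z_\Gamma\text{ minimizes }\langle D-\delta J,Z\rangle\text{ over }\mathcal{Z}\big\}.
\]
This is how far the squared distances between clusters can be lowered before the SDP prefers another solution. It is nonnegative precisely when $Z_\Gamma$ is a minimizer of the Peng--Wei relaxation.

\begin{theorem}\
\label{thm.stable}
\begin{itemize}
\item[(a)] Suppose $t:=\stab(X,\Gamma)/\operatorname{diam}(X)^2>0$ and $\epsilon\in(0,\frac12)$. Then Algorithm~\ref{alg} succeeds with probability $\geq1-\epsilon$ provided
\[
\E|W|\geq\exp\big(C(t\pi_{\min})^{-5}\big)\cdot\log(1/\epsilon).
\]
\item[(b)] Fix $(X,\Gamma)$, replace every point by $N$ copies of itself, and let $pN\to\infty$. The success probability of Algorithm~\ref{alg} tends to $1$ if $\stab(X,\Gamma)>0$, and to $0$ if $\stab(X,\Gamma)<0$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm.main} and~\ref{thm.stable} both rest on a dual description of stability. A \textit{$\delta$-certificate} consists of a number $z\geq0$ and a symmetric, entrywise nonnegative matrix $B$ that vanishes on the diagonal blocks $S\times S$, such that
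\begin{align}
\label{eq.rows}
\frac1{|T|}\sum_{j\in T}B_{ij}&=g_{iT}-z\omega_{ST}-\delta
&&\text{for all $S\neq T$ and $i\in S$},\\
\label{eq.spec}
\|Yv\|^2+\tfrac12v^\top Bv&\leq z\|v\|^2
&&\text{whenever $Z_\Gamma v=0$}.
\end{align}
The vectors $v$ in \eqref{eq.spec} sum to zero on each cluster, so $Yv=\sum_iv_ix_i$ does not depend on how the clusters are centered.

\begin{lemma}[cf.~\cite{ABCKVW,IMPV,LLLSW}]
\label{lem.duality}
A $\delta$-certificate exists if and only if $\stab(X,\Gamma)\geq\delta$. If $\stab(X,\Gamma)>0$, then $Z_\Gamma$ is the unique minimizer of the Peng--Wei relaxation.
\end{lemma}

\begin{proof}
Write $P:=Z_\Gamma$ and $P^\perp:=I-P$. Let $M$ and $\Omega$ vanish on the diagonal blocks, with $M_{ij}:=g_{iT}+g_{jS}-h_{ST}^2$ and $\Omega_{ij}:=\omega_{ST}$ on $S\times T$. Then $D_{ij}=M_{ij}+\|y_i-y_j\|^2$, and the map $A\mapsto P^\perp AP^\perp$ annihilates $M$, $\Omega$ and $J$. For $Z\in\mathcal{Z}$, the constraints $Z1=1$ and $\tr Z=k$ give
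\begin{equation}
\label{eq.identities}
\langle D,Z-P\rangle=\langle M-2Y^\top Y,Z\rangle,
\qquad
\langle\Omega,Z\rangle=2\sum_{S\in\Gamma}\Big(1-\frac{1_S^\top Z1_S}{|S|}\Big)=2\langle P^\perp,Z\rangle.
\end{equation}
Given $z$ and a symmetric $B$ that vanishes on the diagonal blocks, put
\[
E:=B+z\Omega+\delta J-M.
\]
Then \eqref{eq.rows} is equivalent to $EP=0$, in which case $E=P^\perp BP^\perp$. For a $\delta$-certificate, \eqref{eq.identities} therefore gives
\[
\langle D-\delta J,Z-P\rangle
=\langle B,Z\rangle+2\big\langle P^\perp(zI-Y^\top Y-\tfrac12B)P^\perp,Z\big\rangle\geq0.
\]

Conversely, suppose $\stab(X,\Gamma)\geq\delta$, so that $P$ minimizes $\langle D-\delta J,Z\rangle$. Since $1<k<n$, the set $\mathcal{Z}$ contains a positive combination of $I$ and $11^\top$, and so Slater's condition holds. Hence
\[
D-\delta J=a1^\top+1a^\top-2zI+B+2Q
\]
for some $a\in\R^n$, $z\in\R$ and symmetric $B\geq0$, $Q\succeq0$ with $\langle B,P\rangle=0$ and $QP=0$. In particular, $B$ vanishes on the diagonal blocks. Multiplying by $P^\perp$ on both sides gives $Q=P^\perp(zI-Y^\top Y-\frac12B)P^\perp$, which yields \eqref{eq.spec}. Taking $v\neq0$ supported on one cluster shows that $z\geq0$. Next, $\Omega+2P$ has the form $o1^\top+1o^\top$, and so
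\[
E=f1^\top+1f^\top+2(zP^\perp-Y^\top Y-Q)
\]
for some $f\in\R^n$. Thus $E1_S=|S|f+(f^\top1_S)1$. This vector vanishes on $S$, which forces $f$ to vanish on $S$. Hence $f=0$ and $EP=0$, which is \eqref{eq.rows}.

Finally, if $\stab(X,\Gamma)>0$, then every minimizer $Z$ of the relaxation has $\langle J,Z\rangle=0$. This gives $ZP=P$, and also $\langle P^\perp,Z\rangle=0$ by \eqref{eq.identities}. Hence $Z=P$.
\end{proof}

The following family of certificates behaves well under sampling.

\begin{corollary}
\label{cor.bilinear}
Choose symmetric $d\times d$ matrices $H_{ST}=H_{TS}$, and put $H_{SS}:=I$. Define $K\in\R^{n\times n}$ by $K_{ij}:=y_i^\top H_{ST}y_j$ for $i\in S$ and $j\in T$, including the case $S=T$. For $S\neq T$, put
\begin{equation}
\label{eq.F}
F_{ij}:=\|c_S-c_T\|^2+2\langle c_S-c_T,y_i-y_j\rangle+2y_i^\top(H_{ST}-I)y_j.
\end{equation}
Then $\stab(X,\Gamma)\geq\min_{S\neq T}\min_{i\in S,\,j\in T}\big(F_{ij}-\|K\|\omega_{ST}\big)$.
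\end{corollary}

\begin{proof}
Let $\delta$ be this minimum, and put $z:=\|K\|$ and $B_{ij}:=F_{ij}-z\omega_{ST}-\delta\geq0$ on $S\times T$. In the notation of the previous proof, $E=2(K-Y^\top Y)$. Thus $EP=0$ and $P^\perp(Y^\top Y+\frac12B)P^\perp=K$, and so $(z,B)$ is a $\delta$-certificate.
\end{proof}

For example, consider the experiment in~\cite{CMVX}, where $N$ points are drawn uniformly from each of two unit discs with centers at distance $h\geq2$. As $N\to\infty$, we have $\|Y_S\|^2/N\to\frac14$ and $\gamma\to\frac{h-3}2$ almost surely, so Proposition~\ref{prop.old} requires $h>3$. Take $H_{ST}=I-hw_{ST}w_{ST}^\top$, which is essentially the certificate of~\cite{IMPV}. Then $\|K\|\leq(1+\|H_{ST}\|)\max_S\|Y_S\|^2=(\frac h4+o(1))N$, and
\[
F_{ij}=h^2-2h+2h\big(1+\langle y_i,w_{ST}\rangle\big)\big(1+\langle y_j,w_{TS}\rangle\big)+o(1)\geq h^2-2h-o(1).
\]
Hence $\stab(X,\Gamma)\geq h(h-\frac52)-o(1)$. By Theorem~\ref{thm.stable}, a sketch of bounded size suffices for every $h>\frac52$.

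\section{Discussion}
\label{sec.discussion}

We found the optimal sketch size under the proximity condition, and we showed that the sign of $\stab(X,\Gamma)$ decides whether large sketches succeed. Several questions remain. We do not know whether the exponential in Theorem~\ref{thm.stable}(a) is needed, nor what happens when $\stab(X,\Gamma)=0$. The factor $\theta$ in \eqref{eq.main} is shown to be necessary only for methods that solve $k$-means on the sketch, and reweighting the sampled points might avoid it. Finally, our absolute constants are large, so \eqref{eq.main} identifies the correct scaling but is not a practical rule for choosing $p$.

\section{Proof of Theorem~\ref{thm.main}}
\label{sec.proof main}

The proof has three ingredients. First, we build a certificate for the full data whose entries have slack proportional to $h_{ST}$. Second, we show that sampling multiplies the norm of its matrix $K$ by little more than $p$. Treating $K$ as a whole is what avoids the sum of $k$ separate errors in~\cite{CMVX}. Third, we show that the centroids move too little to exhaust the slack. Throughout, put
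\[
\xi_i:=1_{\{i\in W\}}-p,
\qquad
\phi_{ST}:=\tfrac12n_{\min}\omega_{ST}\leq1,
\qquad
\gamma_{ST}:=\gamma\sqrt{\phi_{ST}}\leq\gamma\leq\tfrac12\Delta.
\]

\begin{lemma}
\label{lem.slack}
Suppose $\gamma>0$. The matrices in Corollary~\ref{cor.bilinear} can be chosen with $\|H_{ST}\|\leq2$ so that, for some $z\in[0,128n_{\max}r^2]$, we have $\|K\|\leq z$, every column of $K$ has squared norm at most $4r^2z$, and
\begin{equation}
\label{eq.slack}
F_{ij}\geq z\omega_{ST}+\gamma_{ST}h_{ST}
\qquad\text{for all $S\neq T$, $i\in S$ and $j\in T$}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the subscripts from $h$, $w$, $\omega$ and $\beta$.

\textit{Case 1: $\Lambda>64n_{\max}r^2$.} Take $H_{ST}:=0$ and $z:=n_{\max}r^2$. Then $K=\sum_SY_S^\top Y_S$ is block diagonal, and the bounds on $K$ follow from $\|Y_S\|^2\leq z$. Also, $h^2>4\beta^2\geq64z\omega\geq128r^2$, and so
\[
F_{ij}-z\omega\geq h^2-4hr-2r^2-\tfrac1{64}h^2\geq\tfrac12h^2\geq\gamma_{ST}h.
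\]

\textit{Case 2: $\Lambda\leq64n_{\max}r^2$.} Put $a:=\beta+\gamma_{ST}$, so that $a\leq\min\{\alpha_{ST},\alpha_{TS}\}\leq h/2$. Both $\beta$ and $\gamma_{ST}$ are fixed multiples of $\sqrt{\omega}$, so the ratio $\kappa:=\gamma_{ST}/a\in(0,1]$ is the same for all pairs of clusters. Take
\[
\rho:=\gamma_{ST}/h\leq\kappa/2,
\qquad
H_{ST}:=I-2(1+\rho)ww^\top,
\qquad
z:=(1+\kappa)\Lambda.
\]
Then $\|H_{ST}\|=1+2\rho\leq1+\kappa$. Writing $v_S$ for the restriction of $v$ to $S$, Cauchy--Schwarz gives
\[
|v^\top Kv|\leq(1+\kappa)\Big(\sum_{S\in\Gamma}\|Y_S\|\|v_S\|\Big)^2\leq z\|v\|^2.
\]
For $j\in T$, the $j$th column of $K$ has squared norm $\sum_{S\in\Gamma}\|Y_S^\top H_{ST}y_j\|^2\leq4r^2\Lambda\leq4r^2z$.

Now put $u:=\langle y_i,w_{ST}\rangle$ and $\tilde u:=\langle y_j,w_{TS}\rangle$. Both are at least $a-h/2$, and
\[
F_{ij}=(h+2u)(h+2\tilde u)+4\rho u\tilde u.
\]
On the quadrant $u,\tilde u\geq a-h/2$, both partial derivatives of this expression are at least $4a-2\rho h>0$. Its minimum is therefore at the corner:
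\[
F_{ij}\geq4a^2+\rho(h-2a)^2\geq4a^2-4a\gamma_{ST}+\gamma_{ST}h=4a\beta+\gamma_{ST}h.
\]
Since $\kappa\beta\leq\gamma_{ST}$, we have $z\omega=4\beta(\beta+\kappa\beta)\leq4a\beta$, and \eqref{eq.slack} follows.
\end{proof}

\begin{proposition}[Matrix Rosenthal inequality, see Corollary~7.4 in~\cite{MJCFT}]
\label{prop.rosenthal}
Let $\|\cdot\|_q$ denote the Schatten norm of order $q\geq6$. Independent, bounded, mean-zero, real symmetric random matrices $A_j$ satisfy
\[
\Big(\E\Big\|\sum_jA_j\Big\|_q^q\Big)^{1/q}
\leq\sqrt q\,\Big\|\Big(\sum_j\E A_j^2\Big)^{1/2}\Big\|_q+q\Big(\sum_j\E\|A_j\|_q^q\Big)^{1/q}.
\]
\end{proposition}

\begin{lemma}
\label{lem.submatrix}
Let $K\in\R^{n\times n}$ be symmetric, and suppose $\lambda,\mu>0$ satisfy $\|K\|\leq\lambda$, $|K_{ij}|\leq\mu$ and $\|Ke_j\|^2\leq\lambda\mu$ for all $i,j$. Take $\eta\in(0,1]$ and $\epsilon\in(0,\frac12)$ with
\[
\eta^2p\lambda\geq C\mu\log\frac{2+n\mu/\lambda}{\epsilon}.
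\]
Then the principal submatrix indexed by $W$ satisfies $\|K_{WW}\|\leq(1+\eta)p\lambda$ with probability $\geq1-\epsilon$.
\end{lemma}

\begin{proof}
Rescale so that $\mu=1$. Deleting the diagonal of $K$ changes $\|K\|$ and $\|K_{WW}\|$ by at most $1$, while $\eta p\lambda\geq C$. After replacing $(\lambda,\eta)$ with $(\lambda+1,\eta/2)$, we may therefore assume that the diagonal is zero. Put
\[
x:=p\lambda,
\qquad
q:=6+\log\frac{2+n/\lambda}{\epsilon}.
\]
Then $pn\leq e^qx$ and $3e^{-q}\leq\epsilon$, and $\eta^2x/q$ exceeds any given absolute constant if $C$ is large. In particular, $x\geq q$.

We first claim that if $A\subseteq[n]$, and deterministic vectors $\{v_j\}_{j\in A}$ satisfy $\|v_j\|^2\leq b$ and $\|\sum_jv_jv_j^\top\|\leq\lambda b$, then
\begin{equation}
\label{eq.moment}
\Big(\E\Big\|\sum_{j\in A}\xi_jv_jv_j^\top\Big\|^q\Big)^{1/q}\leq7b\sqrt{qx}.
\end{equation}
Indeed, $\sum_j\E(\xi_jv_jv_j^\top)^2$ has norm at most $xb^2$ and trace at most $e^qxb^2$, while $\E|\xi_j|^q\leq p$. Proposition~\ref{prop.rosenthal} thus bounds the left-hand side by $eb(\sqrt{qx}+qx^{1/q})$. The claim follows since $x^{1/q}=q^{1/q}(x/q)^{1/q}\leq\frac32\sqrt{x/q}$.

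Let $R$ be the coordinate projection onto $W$, and put $\Xi:=R-pI$. Apply \eqref{eq.moment} to the columns of $K$ with $b=\lambda$. By Markov's inequality, with probability $\geq1-e^{-q}$,
\begin{equation}
\label{eq.one side}
\|RK\|^2=\|pK^2+K\Xi K\|\leq\lambda(x+20\sqrt{qx})\leq21\lambda x.
\end{equation}
We have
\begin{equation}
\label{eq.square}
(RKR)^2=pRK^2R+G,
\qquad
G:=RK\Xi KR,
\end{equation}
and \eqref{eq.one side} controls the first term. It remains to bound $G$.

For $A\subseteq[n]$ and $j\in A$, let $v_j^A$ be the $j$th column of $K$ with its entries outside $W\setminus A$ set to zero. These vectors are independent of $\{\xi_j\}_{j\in A}$. Put $G_A:=\sum_{j\in A}\xi_jv_j^A(v_j^A)^\top$, and let $\bar G$ be the average of $G_A$ over all $2^n$ sets $A$. Since $K$ has zero diagonal, $\bar G_{il}=\frac18G_{il}$ for $i\neq l$, and $\bar G_{ii}=\frac14G_{ii}$. Thus $G=8\bar G-4\operatorname{diag}(\bar G)$, and
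\[
\|G\|\leq12\operatorname{avg}_A\|G_A\|.
\]

Put $b:=21x$. Let $U_A$ be the norm of the part of $G_A$ with $\|v_j^A\|^2\leq b$, multiplied by the indicator of $\|\sum_{j\in A}v_j^A(v_j^A)^\top\|\leq\lambda b$. Also put
\[
V_A:=\sum_{j\in A}|\xi_j|\,\|v_j^A\|^2\,1_{\{\|v_j^A\|^2>b\}}.
\]
In the event \eqref{eq.one side}, the indicator in $U_A$ equals $1$ for every $A$, and so $\|G_A\|\leq U_A+V_A$. Conditioning on $W\setminus A$ and applying \eqref{eq.moment} gives $(\E U_A^q)^{1/q}\leq7b\sqrt{qx}$. Next, $\|v_j^A\|^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $x$, so $\E\exp(\|v_j^A\|^2)\leq e^{2x}$. Since $s1_{\{s>b\}}\leq be^{s-b}$, we get
\[
\E V_A\leq2pn\cdot be^{2x-b}\leq42x^2e^{q-19x}\leq e^{-q}.
\]
By the inequalities of Minkowski and Markov, $\operatorname{avg}_AU_A\leq20b\sqrt{qx}$ and $\operatorname{avg}_AV_A\leq1$ with probability $\geq1-2e^{-q}$. Combining with \eqref{eq.one side} and \eqref{eq.square}, we conclude that
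\[
\|K_{WW}\|^2\leq x^2+O(x\sqrt{qx})\leq(1+\eta)^2x^2
\]
with probability $\geq1-3e^{-q}$.
\end{proof}

\begin{proposition}[Theorem~1.1(c) in~\cite{KR}, for linear functionals]
\label{prop.kr}
Let $v_i$ be independent mean-zero random vectors with $\|v_i\|\leq r$. Put $\zeta:=\|\sum_iv_i\|$ and $\nu:=\|\sum_i\E v_iv_i^\top\|$. Then for every $t>0$,
\[
\PP\{\zeta\geq\E\zeta+t\}\leq\exp\Big(-\frac{t^2}{2\nu+4r\E\zeta+3rt}\Big).
\]
\end{proposition}

\begin{lemma}
\label{lem.centroid}
Put $m_S:=p|S|$ and $\sigma_S^2:=\|Y_S\|^2/|S|$. If $L\geq1$ and $m_S\geq8L$, then with probability $\geq1-2e^{-L}$, the set $S'$ is nonempty and
\[
\|c_{S'}-c_S\|\lesssim\frac r{\sqrt{m_S}}+\sigma_S\sqrt{\frac L{m_S}}+\frac{rL}{m_S}.
\]
\end{lemma}

\begin{proof}
We have $|S'|(c_{S'}-c_S)=\sum_{i\in S}\xi_iy_i$. Apply Proposition~\ref{prop.kr} to this sum, for which $\E\zeta\leq r\sqrt{m_S}$ and $\nu\leq m_S\sigma_S^2$. This gives $\zeta\lesssim\E\zeta+\sqrt{\nu L}+rL$ with probability $\geq1-e^{-L}$. By Chernoff's inequality, $|S'|\geq m_S/2$ with probability $\geq1-e^{-L}$.
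\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Put $L:=\log(k/\epsilon)>1$. By \eqref{eq.main}, we have $m\geq C_0L$ and
\begin{equation}
\label{eq.budget}
m\gamma^2\geq C_0r^2(\theta L+r^2/\Delta^2).
\end{equation}
Take $H_{ST}$, $K$, $F$ and $z$ from Lemma~\ref{lem.slack}. We will apply Corollary~\ref{cor.bilinear} to the sketch with the \textit{same} matrices $H_{ST}$, which yields $K'$ and $F'$. Recentering the sampled clusters gives $K'=(I-Z_{\Gamma'})K_{WW}(I-Z_{\Gamma'})$, and so $\|K'\|\leq\|K_{WW}\|$.

\textit{Step 1: The norm of $K'$.} Define
\[
s:=\sqrt{z/n_{\min}},
\quad
\ell:=\max\{\Delta,s\},
\quad
\tau:=\tfrac18\gamma\ell n_{\min},
\quad
\lambda:=z+\tau,
\quad
\eta:=\frac\tau{4\lambda}\leq\frac14.
\]
The mean of $F$ over $S\times T$ is $h_{ST}^2$, so \eqref{eq.slack} gives $h_{ST}^2\geq z\omega_{ST}=2\phi_{ST}s^2$. Since also $h_{ST}\geq\Delta$, we get $h_{ST}\geq\ell\sqrt{\phi_{ST}}$, and hence
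\begin{equation}
\label{eq.tau}
\gamma_{ST}h_{ST}\geq\gamma\ell\phi_{ST}=4\tau\omega_{ST}.
\end{equation}
Next, $1/\eta\leq4+32s/\gamma$ and $s^2\leq128\theta r^2$. Thus \eqref{eq.main} gives $\eta^2m\gtrsim C_0L$. By Chernoff's inequality, with probability $\geq1-\epsilon/3$, we have $|S'|\geq(1-\eta)p|S|$ for all $S$.

We claim that $\|K_{WW}\|\leq(1+\eta)p\lambda$ with probability $\geq1-\epsilon/3$. If $r=0$, then $K=0$. Otherwise, we apply Lemma~\ref{lem.submatrix} with $\mu:=4r^2$. To check its hypothesis, put $\chi:=\ell^2n_{\min}/\lambda$, which is at least $\frac12$. Then $\eta^2p\lambda=m\gamma^2\chi/1024$. Also, $n\mu/\lambda\leq4k\theta\chi r^2/\Delta^2$, and so
\[
\log\frac{2+n\mu/\lambda}{\epsilon/3}
\lesssim L+\log\theta+\log(1+\chi)+\log\Big(1+\frac{r^2}{\Delta^2}\Big)
\lesssim\chi\Big(\theta L+\frac{r^2}{\Delta^2}\Big).
\]
The hypothesis now follows from \eqref{eq.budget}. In the intersection of these two events, \eqref{eq.tau} gives
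\begin{equation}
\label{eq.step1}
\|K'\|\omega'_{ST}
\leq\frac{1+\eta}{1-\eta}\lambda\omega_{ST}
\leq(z+2\tau)\omega_{ST}
\leq z\omega_{ST}+\tfrac12\gamma_{ST}h_{ST}.
\end{equation}

\textit{Step 2: The centroids.} Apply Lemma~\ref{lem.centroid} to every cluster, with $\log(6k/\epsilon)\leq3L$ in place of $L$. The total failure probability is at most $\epsilon/3$. Fix $S\neq T$ and write $h:=h_{ST}$. Since $1/m_S\leq\omega_{ST}/p=2\gamma_{ST}^2/(m\gamma^2)$, the bound \eqref{eq.budget} gives
\[
\frac{r^2L}{m_S}\leq\frac{2\gamma_{ST}^2}{C_0},
\qquad
\frac{r^4}{m_S}\leq\frac{2\gamma_{ST}^2h^2}{C_0}.
\]
We have $\sigma_S\leq r$, and the proximity condition gives $\sigma_S\leq2\beta_{ST}\leq h$. Thus $(h+r)\sigma_S\leq2hr$, and
\[
(h+r)\|c_{S'}-c_S\|
\lesssim hr\sqrt{\frac L{m_S}}+\frac{r^2}{\sqrt{m_S}}+\frac{r^2L}{m_S}
\lesssim\frac{\gamma_{ST}h}{\sqrt{C_0}}.
\]
The same bound holds for $(h+r)\|c_{T'}-c_T\|$.

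\textit{Step 3: Conclusion.} Let $\varrho$ be the larger of $\|c_{S'}-c_S\|$ and $\|c_{T'}-c_T\|$, and note that $\varrho\leq r$. Both $F_{ij}$ and $g_{iT}$ are quadratic forms of norm $O(1)$ in the vector $(c_S-c_T,y_i,y_j)$. This vector has length $O(h+r)$, and passing to the sketched centroids moves it by $O(\varrho)$. Hence $F_{ij}$ and $g_{iT}$ change by $O((h+r)\varrho)$. By Step~2, this is at most $\frac14\gamma_{ST}h$ when $C_0$ is large. Now \eqref{eq.slack} and \eqref{eq.step1} give
\[
F'_{ij}-\|K'\|\omega'_{ST}\geq\tfrac14\gamma_{ST}h>0
\qquad(i\in S',~j\in T').
\]
By Corollary~\ref{cor.bilinear} and Lemma~\ref{lem.duality}, $Z_{\Gamma'}$ is the unique minimizer of the sketched SDP. Finally, every $i\in S$ has $g_{iT}\geq2h\alpha_{ST}\geq2\gamma h$, and so $g'_{iT}>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}
\label{sec.proof lower}

Our instances repeat finitely many locations a number of times proportional to $N$. We let $N\to\infty$ with $m$ fixed, so the sample counts at these locations converge in total variation to independent Poisson variables. If $\PP$ and $\mathbb{Q}$ are product Poisson laws with means $\mu_i$ and $\nu_i$, then Cauchy--Schwarz gives
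\begin{equation}
\label{eq.change}
\PP(A)^2\leq\mathbb{Q}(A)\cdot\E_{\mathbb{Q}}\Big(\frac{d\PP}{d\mathbb{Q}}\Big)^2
=\mathbb{Q}(A)\exp\Big(\sum_i\frac{(\mu_i-\nu_i)^2}{\nu_i}\Big).
\end{equation}
Here, the event $A$ may also depend on independent auxiliary randomness.

\begin{proof}[Proof of Theorem~\ref{thm.lower}(a)]
Put $q:=\lfloor(k+1)/2\rfloor$, so that $q-1\geq k/4$. Consider the pairs of locations $\{10a-1,10a+1\}$ for $a\in[q]$, and add the location $0$ if $k$ is even. Instance $a$ places $N_0:=\lfloor(1-t)^2N\rfloor$ points at each location in pair $a$, and $N$ points at every other location. Pair $a$ forms one cluster, and each remaining location forms its own cluster. For large $N$, there are $k$ clusters with $n_{\min}=N$, $\theta\leq2$, $r=1$, $\Delta=2$ and $\Lambda=2N_0$. Every $\alpha_{ST}$ is at least $1$, and every $\beta_{ST}$ is at most $\sqrt{N_0/N}\leq1-t$. Thus $\gamma\geq t$.

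Let $\PP_a$ be the limiting law of the counts in instance $a$. Its means are $(1-\eta)m$ on pair $a$ and $m$ elsewhere, where $\eta:=1-(1-t)^2\leq2t\leq\frac12$. All instances have the same $n$, and a correct labeling identifies $a$ as the only pair on which it is constant. Suppose a method fails with probability at most $\epsilon$ on every instance. For large $N$, it yields an estimator $\hat a$ with $\PP_a\{\hat a\neq a\}\leq2\epsilon$ for all $a$. Some $a\neq1$ then has $\PP_1\{\hat a=a\}\leq2\epsilon/(q-1)$. The laws $\PP_a$ and $\PP_1$ differ at four locations, and \eqref{eq.change} gives
\[
(1-2\epsilon)^2\leq\frac{2\epsilon}{q-1}e^{6\eta^2m}\leq\frac{8\epsilon}ke^{24t^2m}\leq8\Big(\frac\epsilon k\Big)^{1-24c}.
\]
This is a contradiction when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(b)]
Let $\ell$ be the smallest even integer with $\ell\geq(bt)^{-2}$, so that $0.99bt\leq\ell^{-1/2}\leq bt$. For $s\in\{\pm1\}^\ell$, we define an instance in $\R\times\R^\ell$. The cluster $S$ contains $N$ copies of $(b,s_je_j)$ for each $j\in[\ell]$. It also contains one copy of each \textit{probe}
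\[
(0,u/\sqrt\ell),
\qquad
u\in\{-1,0,1\}^\ell,\quad\langle u,s\rangle\geq\ell/2.
\]
The cluster $T$ is the reflection of $S$ through the origin. The number of probes does not depend on $s$. If $k>2$, we add $k-2$ distant clusters, each consisting of $|S|$ copies of a fixed point. These affect neither the parameters below nor the information about $s$.

In the limit $N\to\infty$, we have $c_S=-c_T=(b,s/\ell)$, whose norm lies in $[b,1.01b]$. Hence $\Delta\geq2b$ and $r\leq1.11$. The covariance of $S$ has norm at most $1/\ell$, and so $\beta_{ST}\leq\ell^{-1/2}\leq t/10$. The repeated points are at distance $\|c_S\|\geq t$ from the bisector. The probes are on the correct side of it, at distance at least $1/(2\sqrt\ell\|c_S\|)\geq0.49t$. Thus $\Delta/r\geq b$ and $\gamma/r\geq t/3$ for large $N$.

Draw $s$ uniformly, and take $c\leq\frac1{16}$. The expected number of samples from $S\cup T$ is $2m\leq\ell/8$. With probability $\geq\frac34-o(1)$, there are at most $\ell/2$ such samples and none is a probe. Condition on such a sketch, and fix a set $A$ of exactly $\ell/2$ coordinates $j$ for which neither of $\pm(b,s_je_j)$ was sampled. Let $\bar s$ be obtained from $s$ by flipping the signs in $A$. Then $s$ and $\bar s$ are conditionally equally likely.

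Let $u$ agree with $s$ on $A$ and vanish elsewhere, and take $j\notin A$. The points $(0,u/\sqrt\ell)$ and $(b,s_je_j)$ occur in both instances $s$ and $\bar s$. They share a cluster in the first but not in the second, so no labeling is correct for both. The failure probability, averaged over $s$, is therefore at least $\frac38-o(1)>\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(c)]
Put $\beta:=\sqrt{\theta/2}\geq1$ and $h:=2(\beta+t)$, and take $N$ even. One cluster has $\theta N/2$ points at each of $-1$ and $1$. The other clusters, which we call small, have $N$ points each, located at $2h,3h,\ldots,kh$, respectively. Then $r=1$, $\Delta=h>2$ and $\Lambda=\theta N$. Adjacent small clusters have $\alpha_{ST}=h/2$ and $\beta_{ST}=\beta$, and no pair has smaller $\alpha_{ST}$ or larger $\beta_{ST}$. Thus $\gamma=t$. It suffices to show that the failure probability exceeds $\epsilon$ in the Poisson limit.

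If $m\leq\frac12\log(k/\epsilon)$, then some small cluster is missed with probability
\[
1-(1-e^{-m})^{k-1}\geq\tfrac12\min\{1,(k-1)e^{-m}\}\geq\tfrac12\sqrt\epsilon>\epsilon.
\]
For small $c$, this covers the case $t>\beta/4$. We may therefore assume $m\geq1$ and $\eta:=2t/\beta\leq\frac12$. Then $\eta^2m\leq9c\log(k/\epsilon)$.

A Poisson variable with mean $\nu\geq\frac12$ lies in each of $[0,\nu)$ and $[\nu,\infty)$ with probability at least an absolute constant $c_1>0$. (This follows from the central limit theorem for large $\nu$, and is clear for bounded $\nu$.) By \eqref{eq.change}, each small cluster receives fewer than $(1-\eta)m$ samples with probability at least $c_1^2e^{-\eta^2m}$. There are at least $k/4$ disjoint pairs of adjacent small clusters. Consider the event that both members of some such pair receive fewer than $(1-\eta)m$ samples, while each of $\pm1$ receives at least $\theta m/2$. For an absolute constant $c_2>0$ and small $c$, its probability is at least
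\[
c_2\min\{1,ke^{-2\eta^2m}\}\geq c_2\sqrt\epsilon>\epsilon.
\]
In this event, either a cluster is missed or $\Gamma'$ is a partition with cost at least $\theta m=2\beta^2m$. In the latter case, splitting $\{-1,1\}$ and merging the undersampled pair gives a partition with cost strictly less than
\[
\tfrac12h^2(1-\eta)m=2\beta^2m(1+\tfrac\eta2)^2(1-\eta)\leq2\beta^2m.
\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm.stable}}
\label{sec.proof stable}

A general certificate may be concentrated on a few large entries, which the sketch would miss. We therefore average it over cells of similar points before transferring it, and then repair its row sums.

\begin{proof}[Proof of Theorem~\ref{thm.stable}(a)]
Rescale so that $\operatorname{diam}(X)=1$, and write $\pi:=\pi_{\min}$. By Lemma~\ref{lem.duality}, there is a $t$-certificate $(z,B)$. Denote its row means by $b_{iT}:=g_{iT}-z\omega_{ST}-t\geq0$. Since $g_{iT}\leq1$, each of $b_{iT}$, $z\omega_{ST}$ and $t$ is at most $1$. It follows that $z\leq n$ and $\|B\|\leq n$. Also, $\|Y\|_F^2\leq n$. Put $\eta:=c(t\pi)^2$ for a small absolute constant $c$. The implied constants below do not depend on $c$.

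\textit{Step 1: Cells.} Let $V$ be spanned by the differences $c_S-c_T$ and the left singular vectors of $Y$ with singular value greater than $\eta\sqrt n$. Then $\dim V\leq k+\eta^{-2}$, and the projection $Y^\perp$ of $Y$ onto $V^\perp$ satisfies $\|Y^\perp\|\leq\eta\sqrt n$. Partition the unit ball of $V$ into at most $(5/\eta)^{\dim V}$ sets of diameter at most $\eta$. Split each cluster into \textit{cells} according to which set contains the projection of $y_i$. There are at most $Q:=k(5/\eta)^{k+\eta^{-2}}$ cells, and $g_{iT}$ varies by at most $2\eta$ on each of them.

Call a cell and its members \textit{heavy} if the cell has at least $\eta^2n/Q$ members, and \textit{light} otherwise. At most $\eta^2n$ indices are light. Since $k\leq1/\pi$, our hypothesis makes $pn$ a large multiple of $Q\eta^{-4}\log(Q/\epsilon)$. Hence, with probability $\geq1-\epsilon$, the following hold, where the subscript $W$ selects columns:
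\begin{itemize}
\item[(i)] $\big||A'|-p|A|\big|\leq\eta p|A|$ whenever $A$ is a heavy cell or a cluster;
\item[(ii)] $W$ contains at most $2\eta^2pn$ light indices;
\item[(iii)] $\|c_{S'}-c_S\|\leq\eta$ for every $S\in\Gamma$;
\item[(iv)] $\|Y^\perp_W\|^2\leq2\eta^2pn$.
\end{itemize}
Indeed, (i) and (ii) follow from Chernoff's inequality, and (iii) from Lemma~\ref{lem.centroid}. For (iv), apply Lemma~\ref{lem.submatrix} to $(Y^\perp)^\top Y^\perp$ with $\lambda=\eta^2n$, $\mu=1$ and relative error $1$.

By (iii), $g'_{iT}=g_{iT}+O(\eta)\geq t-O(\eta)>0$ for all $i\in S$. By Lemma~\ref{lem.duality}, it remains to construct a $\frac t4$-certificate for the sketch. It will take the form $(z',B^0+B^1)$ with $z':=p(z+tn_{\min}/8)$.

\textit{Step 2: Row sums.} Let $U\in\R^{n\times W}$ have $i$th column $1_A/|A|$ if $i$ lies in a heavy cell $A$, and $0$ if $i$ is light. Put $B^0:=U^\top BU$, which is nonnegative and vanishes on the diagonal blocks. By (i), the vector $U1_{T'}/|T'|$ equals $(1+O(\eta))/|T|$ on the heavy members of $T$ and vanishes elsewhere. Consequently, for every $i\in S'$,
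\[
0\leq b^0_{iT}:=\frac1{|T'|}\sum_{j\in T'}B^0_{ij}\leq b_{iT}+O(\eta).
\]
Light rows and columns contribute at most $2\eta^2/\pi=O(\eta)$ to the mean of $B$ over $S\times T$. Thus, the mean of $B^0$ over $S'\times T'$ is $h_{ST}^2-z\omega_{ST}-t+O(\eta)$.

Define the deficits $\rho_{iT}:=g'_{iT}-z'\omega'_{ST}-\frac t4-b^0_{iT}$, and put $\rho^*_{ST}:=\frac{3t}4-\frac t8n_{\min}\omega_{ST}\geq\frac t2$. By (i) and (iii),
\[
\rho_{iT}=\rho^*_{ST}+(b_{iT}-b^0_{iT})+O(\eta),
\]
and so $\rho^*_{ST}-O(\eta)\leq\rho_{iT}\leq O(1)$. In particular, $\rho_{iT}\geq\frac t4$. The mean $\bar\rho_{ST}$ of $\rho_{iT}$ over $i\in S'$ equals $\|c_{S'}-c_{T'}\|^2-z'\omega'_{ST}-\frac t4$ minus the mean of $B^0$ over $S'\times T'$. Hence $\bar\rho_{ST}=\bar\rho_{TS}=\rho^*_{ST}+O(\eta)$. Up to an additive constant, $i\mapsto\rho_{iT}$ is therefore nonnegative and bounded with mean $O(\eta)$, and so its variance over $S'$ is $O(\eta)$. Let $B^1$ vanish on the diagonal blocks, with
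\[
B^1_{ij}:=\frac{\rho_{iT}\rho_{jS}}{\bar\rho_{ST}}
\qquad(i\in S',~j\in T').
\]
Then $B^0+B^1$ is symmetric and nonnegative, and it satisfies \eqref{eq.rows} for the sketch with $\delta=\frac t4$.

\textit{Step 3: The spectral condition.} Let $v\in\R^W$ be a unit vector that sums to zero on each $S'$. Replacing every $\rho_{iT}$ by $\rho_{iT}-\bar\rho_{ST}$ in the numerator of $B^1$ leaves $v^\top B^1v$ unchanged. The Frobenius norm of the resulting matrix then gives
\[
|v^\top B^1v|=O(\eta pn/t).
\]
Put $u:=Uv$, so that $v^\top B^0v=u^\top Bu$. By (i), $\|u\|^2\leq(1+\eta)p$. The sum of $u$ over $S$ is the negative of the sum of $v$ over the light members of $S'$, and so (ii) gives $\|Z_\Gamma u\|^2\leq2\eta^2p/\pi$. Applying \eqref{eq.spec} to $u-Z_\Gamma u$ and using $\|Y^\top Y+\frac12B\|\leq2n$, we get
\[
\|Yu\|^2+\tfrac12u^\top Bu\leq pz+O(\eta pn/\sqrt\pi).
\]
Next, the columns of $Y_W-YU$ have projections onto $V$ of norm at most $\eta$ for heavy indices, and at most $1$ for light indices. By (i) and (ii), the projected matrix has Frobenius norm $O(\eta\sqrt{pn})$. By (iv), the projection of $Y_W-YU$ onto $V^\perp$ has spectral norm $O(\eta\sqrt{pn})$. Since $\|Yu\|=O(\sqrt{pn})$, it follows that $\|Y_Wv\|^2\leq\|Yu\|^2+O(\eta pn)$. Altogether,
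\[
\|Y_Wv\|^2+\tfrac12v^\top(B^0+B^1)v
\leq pz+O\big(\eta pn(t^{-1}+\pi^{-1/2})\big)
\leq pz+\tfrac18t\pi pn=z'
\]
when $c$ is small. This is \eqref{eq.spec} for the sketch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.stable}(b)]
If $(z,B)$ is a $\delta$-certificate for $X$, then by Cauchy--Schwarz, $(Nz,B\otimes11^\top)$ is a $\delta$-certificate for the replicated data. The first claim therefore follows from (a).

Now suppose $\stab(X,\Gamma)<0$, and let $N_i$ count the sampled copies of $x_i$. Every $N_i/(pN)$ tends to $1$ in probability. If the second claim were false, there would be a sequence of sketches with $pN\to\infty$ and all $N_i/(pN)\to1$ on which Algorithm~\ref{alg} succeeds. By Lemma~\ref{lem.duality}, each has a $0$-certificate $(z,B)$. Let $\bar B_{ij}$ be the average of $B$ over the sampled copies of $x_i$ and $x_j$. Averaging \eqref{eq.rows} gives
\[
\frac1{|T'|}\sum_{j\in T}N_j\bar B_{ij}=g'_{iT}-z\omega'_{ST},
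\]
and so $\bar B$ and $z/(pN)$ remain bounded. Given $u\in\R^n$ with $Z_\Gamma u=0$, apply \eqref{eq.spec} to the vector that equals $u_i/N_i$ on the sampled copies of $x_i$:
\[
\|Yu\|^2+\tfrac12u^\top\bar Bu\leq z\sum_{i\in[n]}\frac{u_i^2}{N_i}.
\]
Thus, any limit point of $(z/(pN),\bar B)$ is a $0$-certificate for $(X,\Gamma)$, which contradicts Lemma~\ref{lem.duality}.
\end{proof}

\end{document}
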